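# A Short Proof of the Geometric Separation of Point and Polyhedral Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Labate proved that $\ell^1$ minimization over band-limited wavelets and shearlets separates finitely many point singularities $|x-x_a|^{-1}$ in $\mathbb R^3$ from a finite sum of characteristic functions of polyhedra. Their theorem says that the $\ell^1$ error of the coefficients, divided by the total $\ell^1$ norm of the two components, tends to zero at fine scales. We give a short, self-contained proof, which also bounds this ratio by $C\,2^{-j/3}$ at level $j$. The main step applies Bohr's one-dimensional inequality three times: to the solid, to its faces and to its edges. The surface is never cut into small pieces, and corners need no separate analysis.

*Key words and phrases*: Bohr's inequality, geometric separation, $\ell^1$ minimization, polyhedra, shearlets, wavelets.
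*AMS Mathematics Subject Classification*: 42C15, 42C40.

## 1 Introduction

Images and volumetric data often superpose features of different dimensions, such as points and surfaces. In practice, one can pull such features apart by giving each a frame in which it is sparse and minimizing the $\ell^1$ norm of the coefficients. This is the principle behind Basis Pursuit [2] and Morphological Component Analysis [11].

Donoho and Kutyniok [5] justified the principle for points and curves in the plane, using wavelets, curvelets and microlocal analysis. Variants for thresholding and for more general frames appear in [9, 4]. Guo and Labate [7] proved a three-dimensional theorem for points and polyhedra, using wavelets and shearlets. They later went beyond piecewise linear singularities in [8]. According to its abstract, that paper draws on their shearlet analysis of curved edges and also simplifies the planar proof. Curved surfaces are not considered here, and our detailed comparison is with [7].

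The difficulty in [7] is to show that the shearlet coefficients of a polyhedron concentrate in few directions. At level $j$, each face is cut into about $2^{2j}$ pieces, and interior and boundary pieces are estimated separately. For each piece, the relevant translations are counted in order to turn an $\ell^2$ bound into an $\ell^1$ bound. The proof also uses a cluster of wavelets and a bootstrapped lower bound for the shearlet norm.

In this paper we prove the theorem of [7] without these steps, by working in $L^1$ from the start. The sum of all shearlet coefficients in one direction is controlled by the $L^1$ norm of a single convolution. Bohr's inequality [1] bounds this norm by that of a directional derivative, and the derivative of a polytope lives on its boundary. Descending in this way from the solid to its vertices gives the concentration estimate. A direct lower bound for the shearlet norm then makes the wavelet cluster unnecessary.

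Several ingredients come from earlier work. Proposition 3.1 is the argument of [5, Prop. 2.1] with an empty wavelet cluster. From [7] we take the choice of directions near the face normals, and the idea of bounding the shearlet norm from below through $\ell^2$ and $\ell^\infty$ estimates. Iterating the divergence theorem is a standard way to compute the Fourier transform of a polytope; see [3, 10]. Our contribution is to run this iteration on $L^1$ norms, one frequency wedge at a time. No result of these papers is assumed.

Section 2 sets up the problem and states the theorem. Section 3 contains the proof.

### 1.1 Notation

Points $x$ are columns, frequencies $\xi$ are rows, and $\hat g(\xi)=\int g(x)e^{-2\pi i\xi x}\,dx$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\#S$ for the cardinality of $S$. The positive constants $c,C$ may change from line to line. They may depend on the windows, the points and the polyhedra, but not on scales, directions or translations.

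## 2 The geometric separation problem

The observed object is $f=\mathcal P+\mathcal T$, where

$$\mathcal P=\sum_{a=1}^{I}|x-x_a|^{-1},\qquad \mathcal T=\sum_{b=1}^{J}\chi_{B_b},\quad J\ge1. \tag{2.1}$$

Each $B_b\subset\mathbb R^3$ is a polyhedron, meaning a compact set with nonempty interior whose boundary lies in finitely many planes. The polyhedra may be nonconvex and may overlap. The points $x_a$ are arbitrary.

### 2.1 The wavelet system

Let $W,\widetilde W\in C_0^\infty(\mathbb R^3)$ satisfy $\operatorname{supp}W\subset[-\frac12,\frac12]^3\setminus[-\frac1{16},\frac1{16}]^3$ and

$$\widetilde W(\xi)^2+\sum_{s\ge0}|W(4^{-s}\xi)|^2=1. \tag{2.2}$$

The wavelets of level $s\ge0$ are given by

$$\hat\phi_{s,k}(\xi)=2^{-3s}\,W(4^{-s}\xi)\,e^{2\pi i4^{-s}\xi k},\qquad k\in\mathbb Z^3.$$

The coarse-scale elements, built from $\widetilde W$, will not be needed. Define filters $F_s$ and convolution operators $R_s$ by

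$$\hat F_s(\xi)=W(4^{-s}\xi),\qquad \widehat{R_sg}=\overline{\hat F_s}\;\hat g .$$

Since $\|F_s\|_1=\|F_0\|_1$, both convolutions are bounded on $L^1$ and $L^\infty$, uniformly in $s$.

### 2.2 The shearlet system

Let $v\in C^\infty(\mathbb R)$ be supported in $[-1,1]$, with $\sum_{n\in\mathbb Z}|v(t-n)|^2=1$. For $d=1,2,3$, put $V_d(\zeta)=\prod_{a\ne d}v(\zeta_a/\zeta_d)$.

A *wedge* of level $s$ is a triple $\omega=(s,\ell,d)$ with $\ell\in\mathbb Z^2$ and $|\ell_1|,|\ell_2|\le2^s$. Its *axis* $\theta_\omega$ is the row vector whose $d$-th entry is $1$ and whose other entries are $2^{-s}\ell_1,2^{-s}\ell_2$. Let $D_\omega$ be the matrix obtained from $2^s\,\mathrm{Id}$ by replacing row $d$ with $4^s\theta_\omega$. This is the matrix $B_{(d)}^{[\ell]}A_{(d)}^s$ of [7]. It has determinant $16^s$ and norm at most $C4^s$. The shearlets are given by

$$\hat\psi_{\omega,k}(\xi)=4^{-s}\,W(4^{-s}\xi)\,V_d(\zeta)\,e^{2\pi i\zeta k},\qquad \zeta=\xi D_\omega^{-1},\quad k\in\mathbb Z^3. \tag{2.3}$$

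The relation $\xi=\zeta D_\omega$ implies

$$\xi_d=4^s\zeta_d,\qquad |\xi-4^s\zeta_d\,\theta_\omega|\le2^s|\zeta|. \tag{2.4}$$

On the support of $\hat\psi_{\omega,k}$ we have $|\zeta_a|\le|\zeta_d|$, and hence $|\xi_a|\le2|\xi_d|$, for all $a$. The support condition on $W$ therefore gives

$$\zeta\in[-\tfrac12,\tfrac12]^3,\qquad |\zeta_d|\ge\tfrac1{32}. \tag{2.5}$$

The functions $4^{-s}e^{2\pi i\xi D_\omega^{-1}k}$ form an orthonormal basis of $L^2([-\frac12,\frac12]^3D_\omega)$. Moreover, $\sum_\ell|V_d(\xi D_\omega^{-1})|^2=1$ on the pyramid $|\xi_d|=\max_a|\xi_a|$. Parseval's identity thus yields

$$\|R_sg\|_2^2\le\sum_{\omega\text{ of level }s}\ \sum_{k}|\langle g,\psi_{\omega,k}\rangle|^2,\qquad g\in L^2. \tag{2.6}$$

**Remark.** To make the frame tight, one merges the elements that straddle the boundaries of the pyramids [6]. The proof in [7] disregards this modification and uses (2.3) for every $\ell$. We do likewise, and check in Remark 3.1 that the merged elements are covered too.

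### 2.3 Main theorem

Put $f_j=F_j*f$, $\mathcal P_j=F_j*\mathcal P$ and $\mathcal T_j=F_j*\mathcal T$. Let $\Omega_j$ be the set of wedges of levels $j-1,j,j+1$, and let $M_j=\Omega_j\times\mathbb Z^3$. Define

$$\|g\|_{1,\Phi}=\sum_{|s-j|\le1}\sum_{k}|\langle g,\phi_{s,k}\rangle|,\qquad \|g\|_{1,\Psi}=\sum_{\eta\in M_j}|\langle g,\psi_\eta\rangle|.$$

The separation problem at level $j$ is

$$\text{minimize }\ \|U_j\|_{1,\Phi}+\|T_j\|_{1,\Psi}\quad\text{subject to }\ U_j+T_j=f_j. \tag{2.7}$$

One may minimize over all pairs in $L^2$, or only over pairs in the frequency band of $F_j$. In both cases $(\mathcal P_j,\mathcal T_j)$ is a competitor, so every minimizer satisfies

$$U_j+T_j=f_j,\qquad \|U_j\|_{1,\Phi}+\|T_j\|_{1,\Psi}\le\|\mathcal P_j\|_{1,\Phi}+\|\mathcal T_j\|_{1,\Psi}. \tag{2.8}$$

**Theorem 2.1.** *Let $\mathcal P,\mathcal T$ be as in (2.1). For all sufficiently large $j$, every pair $U_j,T_j\in L^2(\mathbb R^3)$ satisfying (2.8) obeys*

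$$\frac{\|U_j-\mathcal P_j\|_{1,\Phi}+\|T_j-\mathcal T_j\|_{1,\Psi}}{\|\mathcal P_j\|_{1,\Phi}+\|\mathcal T_j\|_{1,\Psi}}\le C\,2^{-j/3}.$$

*In particular, for minimizers of (2.7), this ratio tends to $0$ as $j\to\infty$.*

**Remark 2.1.** The last assertion is [7, Theorem 2.1]. As in that theorem, the error is measured against the sum of the two norms. Lemmas 3.2 and 3.3 show that the polyhedral term dominates this sum. Thus neither theorem asserts that the error is small compared with $\|\mathcal P_j\|_{1,\Phi}$ alone.

## 3 Proof of main theorem

Throughout, $N=2^j$ is large and $|s-j|\le1$. Thus $N/2\le2^s\le2N$ and $\#\Omega_j\le CN^2$. For $S\subset M_j$, write $\|g\|_S=\sum_{\eta\in S}|\langle g,\psi_\eta\rangle|$ and $S^c=M_j\setminus S$.

We first express the shearlets through three fixed Schwartz functions. For $d=1,2,3$, choose $\hat\kappa_d\in C_0^\infty$ equal to $1$ on $\{|\zeta_d|\ge\frac1{32},\ |\zeta|\le2\}$ and supported in $\{|\zeta_d|\ge\frac1{64},\ |\zeta|\le4\}$. Set

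$$\hat\gamma_d=\hat\kappa_dV_d,\qquad \tilde\psi_{\omega,k}(x)=4^s\gamma_d(D_\omega x+k),\qquad \hat K_\omega(\xi)=\hat\kappa_d(\xi D_\omega^{-1}).$$

Then $\|K_\omega\|_1=\|\kappa_d\|_1$, and $\hat K_\omega=1$ on the support of $\hat\psi_{\omega,k}$ by (2.5). Consequently,

$$\langle g,\psi_{\omega,k}\rangle=\langle K_\omega*g,\psi_{\omega,k}\rangle=\langle R_sg,\tilde\psi_{\omega,k}\rangle. \tag{3.1}$$

Since $\gamma_d$ is a Schwartz function and $|k|\le|D_\omega x+k|+CN^2|x|$, we have

$$\|\tilde\psi_{\omega,k}\|_1\le CN^{-2},\qquad \sum_k|\tilde\psi_{\omega,k}(x)|\le CN^2,\qquad \sum_k|k|\,|\tilde\psi_{\omega,k}(x)|\le CN^4(1+|x|). \tag{3.2}$$

Likewise, $\phi_{s,k}(x)=2^{3s}F_0(4^sx+k)$ gives $\sum_k|\phi_{s,k}(x)|\le CN^3$. Hence, for $g\in L^1\cap L^2$,

$$\|g\|_{1,\Phi}\le CN^3\|g\|_1,\qquad \sum_k|\langle g,\psi_{\omega,k}\rangle|\le CN^2\|K_\omega*g\|_1. \tag{3.3}$$

Both $\mathcal P_j$ and $\mathcal T_j$ have Fourier transforms in $C_0^\infty$, so the right-hand side of (2.8) is finite.

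**Proposition 3.1.** *Suppose that $S\subset M_j$ satisfies $\|h\|_S\le\frac14\|h\|_{1,\Phi}$ for all $h\in L^2$. Then (2.8) implies*

$$\|U_j-\mathcal P_j\|_{1,\Phi}+\|T_j-\mathcal T_j\|_{1,\Psi}\le4\|\mathcal P_j\|_{1,\Phi}+4\|\mathcal T_j\|_{S^c}.$$

*Proof.* Let $h=U_j-\mathcal P_j=\mathcal T_j-T_j$. Apply $|a|+|b|\le|a\pm b|+2\min(|a|,|b|)$ to each coefficient to get

$$\begin{aligned}
\|\mathcal P_j\|_{1,\Phi}+\|h\|_{1,\Phi}&\le\|U_j\|_{1,\Phi}+2\|\mathcal P_j\|_{1,\Phi},\\
\|\mathcal T_j\|_{1,\Psi}+\|h\|_{1,\Psi}&\le\|T_j\|_{1,\Psi}+2\|h\|_S+2\|\mathcal T_j\|_{S^c}.
\end{aligned}$$

All terms are finite by (2.8). Add the two lines, cancel using (2.8), and absorb $2\|h\|_S\le\frac12\|h\|_{1,\Phi}$ into the left-hand side. $\square$

### 3.1 Estimate for the point singularities

**Lemma 3.2.** $\|\mathcal P_j\|_{1,\Phi}\le CN^{-1}$.

*Proof.* The Fourier transform of $|x|^{-1}$ is $(\pi|\xi|^2)^{-1}$. Hence $\mathcal P_j(x)=N^2\sum_a g_0(N^2(x-x_a))$, where $\hat g_0=W/(\pi|\xi|^2)\in C_0^\infty$. So $\|\mathcal P_j\|_1\le CN^{-4}$, and (3.3) applies. $\square$

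### 3.2 Estimate for the polyhedral singularities

The finitely many planes that contain the boundaries of the $B_b$ cut $\mathbb R^3$ into open convex cells. The function $\mathcal T$ is constant on each cell and zero on the unbounded ones. Thus

$$\mathcal T=\sum_Qc_Q\,\chi_Q\quad\text{a.e.}, \tag{3.4}$$

where $Q$ runs over finitely many convex polytopes. We begin with the denominator in the theorem.

**Lemma 3.3.** $\|\mathcal T_j\|_{1,\Psi}\ge c$ *for all large $j$.*

*Proof.* As $\mathcal T$ is not a.e. constant, it takes different values $c_+,c_-$ on some two cells that share a two-dimensional face $\Sigma$. Let $\nu$ be the unit normal of $\Sigma$ pointing toward the cell with value $c_+$. Put $g=R_j\mathcal T_j$, so that

$$g(x)=\int\mathcal T(x-N^{-2}z)\,w(z)\,dz,\qquad \hat w=|W|^2,\qquad \int w=0.$$

For $y$ in the relative interior of $\Sigma$ and $t\in\mathbb R$, dominated convergence gives

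$$\lim_{j\to\infty}g(y+N^{-2}t\nu)=(c_+-c_-)H(t),\qquad H(t)=\int_{z\cdot\nu<t}w(z)\,dz.$$

The Fourier transform of $H'$ is $\tau\mapsto|W(\tau\nu^T)|^2$, which is not identically zero by (2.2). So $H\not\equiv0$, and Fatou's lemma shows that, for large $j$,

$$N^2\|g\|_2^2\ge\int_\Sigma\int_{\mathbb R}|g(y+N^{-2}t\nu)|^2\,dt\,dy\ge c.$$

On the other hand, $\mathcal T$ is bounded, so (3.1) and (3.2) give $|\langle\mathcal T_j,\psi_\eta\rangle|\le CN^{-2}$ for all $\eta\in M_j$. By (2.6),

$$cN^{-2}\le\|g\|_2^2\le\sum_{\eta\in M_j}|\langle\mathcal T_j,\psi_\eta\rangle|^2\le CN^{-2}\|\mathcal T_j\|_{1,\Psi}.\qquad\square$$

Our tool for the numerator is the $L^1$ form of Bohr's inequality [1]. We include its standard proof.

**Lemma 3.4.** *Let $g$ be a Schwartz function, $u$ a unit vector and $\rho>0$. If $|\xi u|\ge\rho$ on $\operatorname{supp}\hat g$, then $\|g\|_1\le C\rho^{-1}\|\partial_ug\|_1$, with $C$ absolute.*

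*Proof.* Fix $m\in C^\infty(\mathbb R)$ with $m(\tau)=(2\pi i\tau)^{-1}$ for $|\tau|\ge1$. Since $m,m'\in L^2$, we have $m=\hat b$ with $(1+|t|)b\in L^2$, and so $b\in L^1$. Comparing Fourier transforms shows that

$$g(x)=\rho^{-1}\int_{\mathbb R}b(t)\,(\partial_ug)(x-tu/\rho)\,dt.$$

Now take $L^1$ norms. $\square$

The next lemma is the heart of the proof.

**Lemma 3.5.** *For large $j$ there is a set $\Omega^*\subset\Omega_j$ such that*

$$\#\Omega^*\le CN^{2/3},\qquad \sum_{\omega\in\Omega_j\setminus\Omega^*}\ \sum_k|\langle\mathcal T_j,\psi_{\omega,k}\rangle|\le CN^{-1/3}.$$

*Proof.* Let $G$ be a face of dimension $0$, $1$, $2$ or $3$ of a polytope in (3.4). Let $\sigma_G$ be Lebesgue measure on $G$ in that dimension, and let $\pi_G$ be the orthogonal projection onto the linear space parallel to $G$. Put

$$a_\omega(G)=\|K_\omega*\sigma_G\|_1 .$$

We always have $a_\omega(G)\le C$. We need two more facts.

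*Descent.* With $G'$ running over the facets of $G$,

$$a_\omega(G)\le\frac{C}{N^2\delta}\sum_{G'}a_\omega(G')\qquad\text{if }\ |\pi_G\theta_\omega|\ge\delta\ge\frac{2^{10}}N. \tag{3.5}$$

Indeed, choose a unit vector $u$ parallel to $G$ with $|\theta_\omega u|\ge\delta$. By (2.4), on the support of $\hat K_\omega$,

$$|\xi u|\ge\frac{4^s\delta}{64}-4\cdot2^s\ge\frac{4^s\delta}{128}.$$

The divergence theorem in $G$ says that $\partial_u\sigma_G=-\sum_{G'}(u\cdot\nu_{G'})\,\sigma_{G'}$, where $\nu_{G'}$ is the outer unit normal of $G'$ within $G$. So (3.5) is Lemma 3.4 applied to $K_\omega*\sigma_G$.

*Counting.* If $r=\dim G\in\{1,2\}$ and $\delta\ge1/N$, then

$$\#\{\omega\in\Omega_j:\ |\pi_G\theta_\omega|<\delta\}\le CN^2\delta^r. \tag{3.6}$$

Indeed, for each of the nine pairs $(s,d)$, the points $\theta_\omega/|\theta_\omega|$ are the centers of disjoint caps of radius $c/N$ on the unit sphere. The caps counted in (3.6) lie in $\{z:|\pi_Gz|<2\delta\}$. This set is a band if $r=1$ and a pair of caps if $r=2$, and its area is at most $C\delta^r$.

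We now apply (3.5) three times.

*Edges.* For an edge $E$, take $\delta=2^{10}/N$. By (3.6), at most $CN$ wedges have $|\pi_E\theta_\omega|<\delta$. Each of the other wedges has $a_\omega(E)\le C/N$ by (3.5). Hence

$$\sum_{\omega\in\Omega_j}a_\omega(E)\le CN.$$

*Two-dimensional faces.* Take $\delta=N^{-2/3}$. Let $\Omega^*$ consist of the wedges with $|\pi_\Sigma\theta_\omega|<\delta$ for some two-dimensional face $\Sigma$. Then $\#\Omega^*\le CN^{2/3}$ by (3.6). For every such face, (3.5) and the bound for edges give

$$\sum_{\omega\in\Omega_j\setminus\Omega^*}a_\omega(\Sigma)\le CN^{-4/3}\cdot N=CN^{-1/3}.$$

*Solids.* For a polytope $Q$ we have $|\pi_Q\theta_\omega|=|\theta_\omega|\ge1$, so we may take $\delta=1$. This gives

$$\sum_{\omega\in\Omega_j\setminus\Omega^*}a_\omega(Q)\le CN^{-2}\cdot N^{-1/3}.$$

The lemma follows from (3.3) and (3.4), since $\|K_\omega*\mathcal T_j\|_1\le C\sum_Qa_\omega(Q)$. $\square$

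We take as significant indices the set

$$S=\{(\omega,k):\ \omega\in\Omega^*,\ |k|\le N^5\}.$$

**Proposition 3.6.** *For large $j$, we have $\|\mathcal T_j\|_{S^c}\le CN^{-1/3}$, and $\|h\|_S\le CN^{-1/6}\|h\|_{1,\Phi}$ for all $h\in L^2$.*

*Proof.* The function $R_s\mathcal T_j$ is a convolution of three functions with uniformly bounded norms in $L^1((1+|x|)\,dx)$, so its norm in that space is bounded too. By (3.1) and the last estimate in (3.2),

$$\sum_{\omega\in\Omega^*}\sum_{|k|>N^5}|\langle\mathcal T_j,\psi_{\omega,k}\rangle|\le CN^{2/3}\cdot N^{-5}\cdot N^4=CN^{-1/3}.$$

Together with Lemma 3.5, this proves the first claim.

For the second, let $e(x)=\prod_{a=1}^3\frac{\sin\pi x_a}{\pi x_a}$, whose Fourier transform is the characteristic function of $[-\frac12,\frac12]^3$. Expanding $\widehat{R_sh}$ in a Fourier series on $4^s[-\frac12,\frac12]^3$ gives the sampling formula

$$R_sh(x)=\sum_k\langle h,\phi_{s,k}\rangle\,2^{3s}e(4^sx+k).$$

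Let $1<p,q<\infty$ be conjugate exponents. Since $e\in L^p$, the triangle inequality gives

$$\|R_sh\|_p\le C_q\,N^{-3+6/q}\,\|h\|_{1,\Phi}.$$

Put $\Gamma=\sum_{\eta\in S}|\tilde\psi_\eta|$. By (3.2), we have $\|\Gamma\|_\infty\le CN^2\,\#\Omega^*\le CN^{8/3}$ and $\|\Gamma\|_1\le C\,\#S$. Thus $\|\Gamma\|_q\le CN^{8/3}(\#S)^{1/q}$. By (3.1) and Hölder's inequality,

$$\|h\|_S\le\sum_{|s-j|\le1}\|R_sh\|_p\,\|\Gamma\|_q\le C_q\,N^{-1/3}\,(N^6\,\#S)^{1/q}\,\|h\|_{1,\Phi}.$$

Since $N^6\,\#S\le CN^{22}$, the choice $q=132$ proves the claim. $\square$

*Proof of Theorem 2.1.* By Proposition 3.6, the set $S$ satisfies the hypothesis of Proposition 3.1 for large $j$. Using also Lemma 3.2, we obtain

$$\|U_j-\mathcal P_j\|_{1,\Phi}+\|T_j-\mathcal T_j\|_{1,\Psi}\le C(N^{-1}+N^{-1/3})\le C\,2^{-j/3}.$$

The denominator is at least $c$ by Lemma 3.3. $\square$

**Remark 3.1 (boundary elements).** We check that the proof also covers the merged elements of Section 2.2. Two or three wedges $\omega'=(s,\ell',d')$ whose axes agree up to sign are replaced by one of them, say $\omega=(s,\ell,d)$. Its new angular factor $V_\omega(\zeta)$ is continuous away from $0$. It equals $V_{d'}(\zeta')$, with $\zeta'=\xi D_{\omega'}^{-1}$, on the pyramid of each $\omega'$, and vanishes elsewhere. The index $k$ may run over a fixed finer lattice, with a constant normalizing factor, so that (2.6) becomes an equality.

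Write $\theta=\theta_\omega$, and let $a$ be the index other than $d$ and $d'\ne d$. The two coordinate systems are related by

$$\zeta_d=\pm\zeta'_{d'}+2^{-s}\zeta'_d,\qquad \zeta_{d'}=-\theta_{d'}\zeta'_d,\qquad \zeta_a=\zeta'_a-\theta_a\zeta'_d.$$

This map and its inverse are uniformly bounded. For large $s$, it also shows that $\hat K_\omega=1$ on the support of the merged element. So (3.1) holds with $\gamma_d$ replaced by $\gamma_\omega$, where $\hat\gamma_\omega=\hat\kappa_dV_\omega$. Only (3.2) remains to be examined.

The interfaces between the pyramids contain the $\zeta_d$-axis. Hence $\hat\gamma_\omega$ and $\partial_{\zeta_d}\hat\gamma_\omega$ are continuous and piecewise smooth, with uniform bounds. Their gradients are bounded and of bounded variation, and so have $L^2$ modulus of continuity $O(|t|^{1/2})$. Both functions are therefore uniformly bounded in the Sobolev space $H^{5/4}$. Equivalently, $(1+|x_d|)(1+|x|)^{5/4}\gamma_\omega$ is uniformly bounded in $L^2$.

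The Cauchy–Schwarz inequality now gives $\int(1+|x|)^{1/8}|\gamma_\omega|\,dx\le C$. Since $\gamma_\omega$ is reproduced by convolution with a fixed Schwartz function, it follows that

$$\sup_x\sum_k(1+|x+k|)^{1/8}\,|\gamma_\omega(x+k)|\le C.$$

Thus (3.2) holds with $|k|^{1/8}$ in place of $|k|$. Replacing $N^5$ by $N^{40}$ in the definition of $S$, and taking $q=762$, gives Proposition 3.6 and Theorem 2.1 as stated.
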